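# Near-optimal worst-case model reduction for linear switched systems with dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reduction of continuous-time linear switched systems with coupling matrices and Hurwitz modes. The aim is a worst-case $L_2$ error comparable with $E_r$, the smallest error attainable at order $r$.

For switching signals with a given dwell time and at most $k$ switches, we construct a stable model of order $O(k^2J^2r)$ with error at most $8DJ^{3/2}(J\sqrt{3Dr})^{k-1}E_r+\varepsilon$. Here $D$ is the number of modes. The integer $J$ is linear in $k$ and logarithmic in the dimension, in the size and conditioning of the data, and in $1/\varepsilon$. The construction uses polynomially many Lyapunov equations, Hankel norm approximations and other standard matrix operations, counted in exact arithmetic.

For each fixed $k\ge2$, no polynomial-time algorithm lowers the exponent $(k-1)/2$ of $r$ unless NP = RP, even if the order it returns may be any fixed power of $r$. For systems that are exponentially stable at the given dwell time, the limit on the number of switches can be removed. The guarantee then becomes a power law, whose exponent is optimal in the same sense.

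## 1 Introduction

Discretized partial differential equations often have too many states for repeated simulation or control design. Model order reduction replaces them by small models with nearly the same input-output behavior. For linear time-invariant systems, the Hankel singular values bound the error of balanced truncation from above and the error of every reduced model from below [2, 6]. One therefore knows how accurate a reduced model is, and also how much better any other method could be.

A linear switched system (LSS) moves among finitely many linear subsystems according to an external signal. Coupling matrices transfer the state at the switching times. A reduced model has to be accurate for all admissible signals at once.

Several upper bounds are known in this setting. Gramians that satisfy linear matrix inequalities yield the classical bound for quadratically stable systems [16, 10]. Methods based on linear matrix equations have bounds under additional hypotheses [19, 21, 14], or a posteriori estimators (see [13]). Moment matching and $H_2$ methods are developed in [3] and [8]. To our knowledge, none of these results compares the computed model with the best reduced model for the worst-case gain.

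Our starting point is the work of Gosea, Petreczky, Antoulas and Fiter [9]. They define Gramians by integrating over all switching scenarios, level by level in the number of switches, and compute them from Lyapunov equations. They then seek guarantees for every signal with a sufficiently large dwell time. The error bound stated in the arXiv version of [9] does not hold in general (Section 5). The question behind it remains: how close to the best worst-case error can one get from averaged Gramians?

We show that, as far as the power of $r$ is concerned, they get as close as any polynomial-time method can, unless NP = RP. All modes are assumed to be Hurwitz. The upper bounds below allow the order to exceed $r$ by the factor $O(k^2J^2)$, and they contain an additive tolerance $\varepsilon$.

- For at most $k$ switches, the optimal error is attained within the factor $r^{(k-1)/2}$, up to powers of $D$ and $J$ (Theorem 4.1).
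- For an exponentially stable system, arbitrarily many switches can be allowed. If $E_r\le\varepsilon$, the error is of order $\varepsilon^\theta$ with an explicit $\theta$ (Theorem 4.2). For dwell times of order $\log(1/\varepsilon)$, no power of $r$ is lost (Corollary 4.1).
- Improving either exponent is NP-hard under randomized reductions, already for two modes (Theorem 4.3).

The main difficulty is that the durations range over a continuum, so a small mean-square error can hide a large error on one signal. We compare the computed model with an unknown optimal one. Their difference has low order in each duration, and a low-order exponential sum cannot have a high narrow peak. The cost of passing to the worst case then depends on $r$ instead of the original dimension.

Several tools are borrowed. The peak estimate is a Nikolskii-type inequality (compare [5, Theorem 7.1]), which we derive from a nuclear norm bound of the kind used in [7]. Lemma 3.5 is the tensor train sweep of [15], with Hankel norm approximation [1, 6] in place of the singular value decomposition. The closest result for finite tensors in the maximum norm that we know is [20], which relies on maximum-volume submatrices. Lemma 3.6 resembles the covering arguments of [4]. The hardness proof uses [11, 22] and Maurey's sampling method [17]. Hardness results for sparse trigonometric polynomials go back to [18].

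Section 2 defines the problem. Section 3 introduces the Gramians and the approximation lemmas. Section 4 contains the procedure, the error bounds and their optimality. Section 5 gives the example, and Section 6 concludes.

## 2 Linear switched systems

**Definition 2.1.** An LSS $\Sigma$ with modes $\Omega=\{1,\dots,D\}$, $D\ge2$, is given by
$$\dot x=A_qx+B_qu,\qquad y=C_qx,\qquad x\in\mathbb R^{n_q},$$
while mode $q$ is active, and by $x^+=K_{q,q'}x$ at a switch from $q$ to $q'\ne q$. All $A_q$ are Hurwitz. The *order* of $\Sigma$ is $\max_qn_q$, and we put $N=\sum_qn_q$.

Fix a dwell time $\mu>0$. A switching signal is *admissible* if each of its intervals of constancy has length at least $\mu$.

**Definition 2.2.** For $1\le k\le\infty$, let $\|\Sigma\|_{\mu,k}$ be the supremum of $\|y\|_{L_2}/\|u\|_{L_2}$ over all inputs and all admissible signals with at most $k$ switches, with $x(0)=0$. For $r\ge1$, the optimal error is
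$$E_r(\mu,k)=\inf\{\|\Sigma-\Sigma^\circ\|_{\mu,k}:\ \Sigma^\circ\text{ is an LSS of order at most }r\}.$$

The competitor $\Sigma^\circ$ need not be a projection of $\Sigma$.

On $L_2(0,\infty)$ we use the reachability and observability operators
$$R_qu=\int_0^\infty e^{A_qs}B_qu(s)\,ds,\qquad (O_qx)(t)=C_qe^{A_qt}x,$$
and their direct sums $R=\bigoplus_qR_q$ and $O=\bigoplus_qO_q$. Let $K\in\mathbb R^{N\times N}$ have the block $K_{q,q'}$ in position $(q',q)$ and zero diagonal blocks. Let $\Phi_q(t)\in\mathbb R^{N\times N}$ have the block $e^{A_qt}$ in position $(q,q)$ and zeros elsewhere.

For a level $\ell\ge1$ we always write $d=\ell-1$. Define
$$T_\ell(\mathbf q,\mathbf t)=O\,K\Phi_{q_d}(t_d)\cdots K\Phi_{q_1}(t_1)\,KR .$$
The block $(q',q)$ of this operator describes the mode sequence $q,q_1,\dots,q_d,q'$. It maps the time-reversed input before the first switch to the output after the last switch. It vanishes if two consecutive modes coincide.

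Let $\gamma_\ell(\Sigma)$ be the supremum of the norms of these blocks over all modes and all $t_i\ge\mu$. Let $\gamma_0(\Sigma)$ be the largest $H_\infty$ norm of a mode.

**Lemma 2.1.** *We have $\sup_{0\le\ell\le k}\gamma_\ell(\Sigma)\le\|\Sigma\|_{\mu,k}\le\sum_{\ell=0}^k\gamma_\ell(\Sigma)$.*

**Proof of Lemma 2.1.** Fix a signal and split $u$ and $y$ along its intervals of constancy. The input-output operator becomes block lower triangular. Each block on the $\ell$-th subdiagonal is a compression of an operator in the definition of $\gamma_\ell$. The norm of a block subdiagonal is the supremum of the norms of its blocks, which gives the upper bound.

For the lower bound, take a signal with exactly $\ell$ switches. Apply the input on the first interval and observe the output on the last. For $\ell\ge1$, let the length of the first interval tend to infinity. ∎

## 3 Energy Gramians on dyadic time scales

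### 3.1 Setup and notations

Fix integers $k,r\ge1$ and a tolerance $\varepsilon\in(0,1)$. Choose $\omega\ge\alpha>0$ and $\beta\ge1$ such that, for all $q$ and $t\ge0$,
$$\|e^{A_qt}\|\le\beta e^{-\alpha t},\quad \|K\|\le\beta,\quad \|B_q\|,\|C_q\|\le\beta\sqrt\alpha,\quad \|A_q\|\le\omega .$$
Such constants can be obtained from the solutions of $A_q^TX+XA_q=-I$. Put
$$\zeta=\frac{\varepsilon}{3(k+1)^2\beta^{2k+3}},\qquad \delta=\frac\zeta\omega,\qquad J=k+\Big\lceil\log_2\frac{N\omega}{\alpha\zeta^3}\Big\rceil,\qquad a_j=2^j\zeta\alpha. \tag{1}$$
Then $J=O\big(k\log(2\beta)+\log\frac{N\omega}{\alpha\varepsilon}\big)$ and $J\ge\max\{3,\,k,\,1+\log_2N\}$.

The index $j$ runs over $0,\dots,J-1$. For $s\ge0$ define
$$\psi_j(s)=e^{-a_js}-e^{-3a_js},\qquad \chi(s)=\sum_j\psi_j(s)e^{-a_js}=e^{-2a_0s}-e^{-2a_Js}.$$
These functions satisfy
$$0\le\psi_j(s)\le\min\{\tfrac12,\,2a_js\},\qquad 0\le\chi\le1. \tag{2}$$
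We also write $\chi$ for multiplication by $\chi$ on $L_2(0,\infty)$.

A *kernel of order at most $w$* is a matrix function $f(t)=Ce^{At}B$ with $A$ Hurwitz of size at most $w$. Its Hankel operator $\mathcal H(f)$ has integral kernel $f(t+s)$ and rank at most $w$. Moreover,
$$\|\mathcal H(f)\|\le\|f\|_{H_\infty},\qquad \|\mathcal H(f)\|_{HS}^2=\int_0^\infty t\,\|f(t)\|_F^2\,dt .$$
Here $\|f\|_{H_\infty}$ is the norm of the transfer function, and $HS$ denotes the Hilbert–Schmidt norm. The $L_2$ norm of a matrix function is taken with the Frobenius norm.

We describe one switching interval by a point $z=(q,j,s)$, consisting of a mode, a time scale and a duration. On these points we use the measure $\nu$ given by
$$\int g\,d\nu=\sum_{q,j}\int_0^\infty g(q,j,s)\,4a_j^2s\,ds .$$
For a function of $z_1,\dots,z_d$, put $\|X\|_\nu^2=\int\|X\|_{HS}^2\,d\nu^d$.

**Definition 3.1.** A *chain of length $d$ and width $w$* is a function
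$$X(z_1,\dots,z_d)=Z\,G_d(z_d)\cdots G_1(z_1)\,Y .$$
Here $Y$ and $Z$ are constant bounded operators. Each $G_i(q,j,\cdot)$ is a kernel of order at most $w$, whose matrix dimensions do not depend on $(q,j)$.

A chain of length zero is a constant. A sum of chains is a chain, formed with block diagonal factors, and the widths add.

### 3.2 Level $\ell$ Gramians and Lyapunov equations

The damped response of level $\ell$ is
$$F_\ell(z_1,\dots,z_d)=e^{-\sum_ia_{j_i}s_i}\;T_\ell(\mathbf q,\mu+s_1,\dots,\mu+s_d).$$
It is a chain whose width is the order of $\Sigma$.

Let $\mathcal L_{q,j}X=(A_q-a_jI)X+X(A_q-a_jI)^T$. Define the Gramians by
$$\mathcal P^{(1)}_{q}=\sum_{p\ne q}K_{p,q}R_pR_p^*K_{p,q}^T,\qquad \mathcal Q^{(1)}_q=\sum_{p\ne q}K_{q,p}^TO_p^*O_pK_{q,p},$$
$$\mathcal P^{(\ell+1)}_{q}=\sum_{p\ne q}\sum_j4a_j^2\,K_{p,q}e^{A_p\mu}\big(\mathcal L_{p,j}^{-2}\mathcal P_p^{(\ell)}\big)e^{A_p^T\mu}K_{p,q}^T,$$
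$$\mathcal Q^{(\ell+1)}_{q}=\sum_{p\ne q}\sum_j4a_j^2\,K_{q,p}^Te^{A_p^T\mu}\big((\mathcal L_{p,j}^*)^{-2}\mathcal Q_p^{(\ell)}\big)e^{A_p\mu}K_{q,p}.$$
These are variants of the level Gramians of [9]. They are evaluated at the switching times and use $\nu$ in place of Lebesgue measure. They exist for arbitrary coupling matrices.

Since $\int_0^\infty se^{\mathcal Ls}ds=\mathcal L^{-2}$, integrating one variable at a time gives
$$\|F_\ell^*v\|_\nu=\|(\mathcal P_q^{(\ell)})^{1/2}O_q^*v\|,\qquad \|F_\ell u\|_\nu=\|(\mathcal Q_q^{(\ell)})^{1/2}R_qu\| \tag{3}$$
for $u$ and $v$ supported in block $q$. The same recursion computes the Gram matrix of any chain.

### 3.3 From mean square to worst case

For a chain $X$, define
$$(SX)(\mathbf q,\mathbf s)=\sum_{j_1,\dots,j_d}\ \prod_i\psi_{j_i}(s_i)\;X\big((q_1,j_1,s_1),\dots,(q_d,j_d,s_d)\big).$$
This operation almost undoes the damping, because
$$(SF_\ell)(\mathbf q,\mathbf s)=\prod_i\chi(s_i)\;T_\ell(\mathbf q,\mu+s_1,\dots,\mu+s_d). \tag{4}$$

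**Lemma 3.1.** *Let $1\le\ell\le k$, $t_i\ge\mu$ and $s_i=t_i-\mu+\delta$. Then*
$$\|T_\ell(\mathbf q,\mathbf t)-\chi\,(SF_\ell)(\mathbf q,\mathbf s)\,\chi\|\le\frac{\varepsilon}{k+1},\qquad \|(1-\chi)C_qe^{A_q\cdot}B_q\|_{H_\infty}\le\frac\varepsilon{k+1}.$$

**Proof of Lemma 3.1.** By (1), $1-\chi(s)\le2\zeta\alpha s+e^{-2\omega s/\zeta^2}$. Hence $g(s)=(1-\chi(s))e^{-\alpha s}$ satisfies
$$\alpha\|g\|_{L_1}\le3\zeta,\qquad \sqrt\alpha\,\|g\|_{L_2}\le2\zeta,\qquad \sup_{s\ge\delta}g(s)\le2\zeta .$$
The first inequality bounds the $H_\infty$ norm in the statement by $3\zeta\beta^3$.

The second shows that $\|(1-\chi)O\|$ and $\|R(1-\chi)\|$ are at most $2\zeta\beta^2$. Also $\|O\|,\|R\|\le\beta^2$. The third gives
$$\|\Phi_q(t_i)-\chi(s_i)\Phi_q(t_i+\delta)\|\le\beta\omega\delta+2\zeta\beta=3\zeta\beta .$$
By (4), we pass from $T_\ell$ to $\chi(SF_\ell)\chi$ by replacing these $\ell+1$ factors one at a time. The total change is at most $3(\ell+1)\zeta\beta^{2\ell+3}\le\varepsilon/(k+1)$. ∎

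**Lemma 3.2.** *Every scalar chain $g$ of length $d$ and width $w$ satisfies $\sup|Sg|\le(wJ)^{d/2}\|g\|_\nu$.*

**Proof of Lemma 3.2.** Let $f$ be a scalar kernel of order at most $w$, and fix $s>0$. Define a contraction $V$ by $(Vu)(t)=u(s-t)$ for $t<s$ and $(Vu)(t)=0$ otherwise. The finite rank operator $V\mathcal H(f)$ has trace $\int_0^sf((s-t)+t)\,dt=sf(s)$. Its nuclear norm is at most $\sqrt w\,\|\mathcal H(f)\|_{HS}$. Therefore
$$s^2f(s)^2\le w\int_0^\infty tf(t)^2\,dt .$$
Apply this to each duration in turn and use $\psi_j(s)\le2a_js$. We obtain
$$|(Sg)(\mathbf q,\mathbf s)|\le w^{d/2}\sum_{\mathbf j}\Big(\int g(\mathbf q,\mathbf j,\mathbf t)^2\prod_i4a_{j_i}^2t_i\,d\mathbf t\Big)^{1/2}.$$
The Cauchy–Schwarz inequality over the $J^d$ values of $\mathbf j$ completes the proof. ∎

### 3.4 Approximation of kernels and chains

We use the theorem of Adamjan, Arov and Krein in its matrix-valued form [1, 6]. For every kernel $f$ there is a kernel $[f]$ of order at most $2r$ with
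$$\|\mathcal H(f-[f])\|=\sigma_{2r+1}(\mathcal H(f)),$$
where $\sigma_i$ is the $i$-th singular value. Glover's formulas [6] compute $[f]$ from a realization of $f$.

**Lemma 3.3.** *For every kernel $f^\circ$ of order at most $r$,*
$$\|\mathcal H(f-[f])\|\le\|\mathcal H(f-f^\circ)\|,\qquad \|\mathcal H(f-[f])\|_{HS}\le2\|\mathcal H(f-f^\circ)\|_{HS}.$$

**Proof of Lemma 3.3.** Put $X=\mathcal H(f-[f])$ and $Y=\mathcal H(f-f^\circ)$. Since $\mathcal H(f)-Y$ has rank at most $r$, we have $\|X\|\le\sigma_{r+1}(Y)$. This proves the first bound, and it gives $r\|X\|^2\le\|Y\|_{HS}^2$.

Since $X-Y$ has rank at most $3r$, we also have $\sigma_{3r+i}(X)\le\sigma_i(Y)$. Thus $\|X\|_{HS}^2\le3r\|X\|^2+\|Y\|_{HS}^2\le4\|Y\|_{HS}^2$. ∎

**Lemma 3.4.** *The kernel $f^\sharp=\sum_j\psi_j\,[e^{-a_j\cdot}f]$ has order at most $4Jr$. For every kernel $f^\circ$ of order at most $r$,*
$$\|\chi f-f^\sharp\|_{H_\infty}\le J\|f-f^\circ\|_{H_\infty},\qquad \|\chi f-f^\sharp\|_{L_2}\le J\|f-f^\circ\|_{L_2}.$$

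**Proof of Lemma 3.4.** Multiplication by $\psi_j$ at most doubles the order. Write $\chi f-f^\sharp=\sum_j\psi_jg_j$, where $g_j=e^{-a_j\cdot}f-[e^{-a_j\cdot}f]$. We apply Lemma 3.3 with the competitor $e^{-a_j\cdot}f^\circ$.

The function $\psi_j$ is $2a_j$ times the convolution of $e^{-a_j\cdot}$ and $e^{-3a_j\cdot}$. So the Fourier transform of $\psi_jg_j$ at $\xi$ equals
$$2a_j\int_0^\infty\!\!\int_0^\infty g_j(t+s)\,e^{-(a_j+i\xi)t}e^{-(3a_j+i\xi)s}\,ds\,dt .$$
Its norm is at most $\|\mathcal H(g_j)\|/\sqrt3$. Damping multiplies a Hankel operator on both sides by a contraction, so $\|\mathcal H(g_j)\|\le\|f-f^\circ\|_{H_\infty}$.

Next, (2) gives $\psi_j(t)^2\le a_jt$. Hence
$$\|\psi_jg_j\|_{L_2}^2\le a_j\|\mathcal H(g_j)\|_{HS}^2\le\int_0^\infty4a_jte^{-2a_jt}\|f-f^\circ\|_F^2\,dt\le\|f-f^\circ\|_{L_2}^2 .$$
Summing over $j$ proves both bounds. ∎

**Lemma 3.5.** *From a matrix-valued chain $X$ of length $d$ one can compute a chain $\hat X$ of width $2r$ such that*
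$$\|X-\hat X\|_\nu^2\le4d\,\|X-X^\circ\|_\nu^2$$
*for every chain $X^\circ$ of length $d$ and width $r$.*

**Proof of Lemma 3.5.** We use induction on $d$. For $d=0$ take $\hat X=X$. Otherwise write
$$X=X'(z')G(z_1),\qquad X^\circ=X^{\circ\prime}(z')G^\circ(z_1),\qquad z'=(z_2,\dots,z_d),$$
and put $\eta=\|X-X^\circ\|_\nu$.

Let $Q=\int X'^TX'\,d\nu^{d-1}$. The map $x\mapsto X'(\cdot)x$ into $L_2(\nu^{d-1})$ has a polar decomposition $VQ^{1/2}$. Put $f=Q^{1/2}G$ and $f^\circ=(V^*X^{\circ\prime})G^\circ$. Since $V^*X^{\circ\prime}$ is a constant matrix, each $f^\circ(q,j,\cdot)$ has order at most $r$. Since $V^*$ is a contraction, $\|f-f^\circ\|_\nu\le\eta$. Define $\hat f(q,j,\cdot)=[f(q,j,\cdot)]$. Lemma 3.3 gives $\|f-\hat f\|_\nu\le2\eta$, and hence $\|X-V\hat f\|_\nu\le2\eta$.

Take controllable realizations $\hat f(q,j,s)=C_{qj}e^{A_{qj}s}B_{qj}$, in coordinates for which
$$\int_0^\infty e^{A_{qj}s}B_{qj}B_{qj}^Te^{A_{qj}^Ts}\,4a_j^2s\,ds=I .$$
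Let $\hat G(q,j,s)$ be the block column with $e^{A_{qj}s}B_{qj}$ in position $(q,j)$ and zeros elsewhere. Then $\int\hat G\hat G^Td\nu=I$. So $W(z')\mapsto W(z')\hat G(z_1)$ is an isometry, and its range contains $V\hat f$.

The orthogonal projection of $X$ onto this range is $X_1\hat G$, where $X_1=X'\int G\hat G^Td\nu$. It follows that $\|X-X_1\hat G\|_\nu\le2\eta$. The projection of $X^\circ$ is $X_1^\circ\hat G$, where $X_1^\circ=X^{\circ\prime}\int G^\circ\hat G^Td\nu$. This is a chain of length $d-1$ and width $r$, and $\|X_1-X_1^\circ\|_\nu\le\eta$.

Apply the induction hypothesis to $X_1$ and put $\hat X=\hat X_1\hat G$. By orthogonality,
$$\|X-\hat X\|_\nu^2=\|X-X_1\hat G\|_\nu^2+\|X_1-\hat X_1\|_\nu^2\le4d\eta^2 .$$
The construction of $\hat X$ does not involve $X^\circ$. ∎

The last lemma converts Hilbert–Schmidt bounds into operator norm bounds.

**Lemma 3.6.** *Let $L$ be a linear map from a Euclidean space $U_1$ of dimension at most $N$ into a Hilbert space. Suppose that a rule assigns to each subspace $U\subset U_1$ a map $L_U$ on $U$ with $\|L|_U-L_U\|_{HS}^2\le\eta^2\dim U$. Then at most $J$ uses of the rule give subspaces $V_i\subset U_i$ such that $U_1$ is the orthogonal sum of the $V_i$ and*
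$$\|(L-L_{U_i})|_{V_i}\|\le\sqrt2\,\eta .$$
*The value of $\eta$ need not be known.*

**Proof of Lemma 3.6.** Let $n=\dim U_i>0$. Let $U_{i+1}$ be spanned by the leading $\lfloor n/2\rfloor$ right singular vectors of $L|_{U_i}-L_{U_i}$, and let $V_i$ be its orthogonal complement in $U_i$. The square of the next singular value is at most $\eta^2n/(\lfloor n/2\rfloor+1)\le2\eta^2$. The process ends after at most $1+\log_2N\le J$ steps. ∎

## 4 Main results

### 4.1 The reduction procedure

We identify a kernel $f$ with the map $x\mapsto f(\cdot)x$ into $L_2$. All subspaces are represented in orthonormal bases.

**Procedure 4.1.** The data are $\Sigma,\mu,k,r,\varepsilon$. Steps 2 to 5 are carried out for each $\ell=1,\dots,k$.

1. Let $\hat\Sigma_0$ have the impulse response $(C_qe^{A_q\cdot}B_q)^\sharp$ in mode $q$, and zero coupling matrices.
2. For each $q$, put $f(t)=C_qe^{A_qt}(\mathcal P_q^{(\ell)})^{1/2}$. Apply Lemma 3.6 to $L=\chi f$ with the rule $L_U=(f|_U)^\sharp$. Realize the resulting kernels side by side, and let $\hat O_q$ be the observability operator of this realization. Let $\Pi_y$ be the orthogonal projection onto the range of $\hat O=\bigoplus_q\hat O_q$.
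3. Do the same with $f(t)=B_q^Te^{A_q^Tt}(\mathcal Q_q^{(\ell)})^{1/2}$. Let $\hat R_q$ be the reachability operator of the transposed realization, and put $\hat R=\bigoplus_q\hat R_q$. Let $\Pi_u$ be the orthogonal projection onto the range of $\hat R^*$.
4. Apply Lemma 3.6 to $L:u\mapsto F_\ell(\cdot)u$ on the range of $R^*$. The rule is Lemma 3.5, applied to $F_\ell|_U$ as a chain with values in the maps from $U$ to the range of $O$. Let $\tilde F$ agree with the $i$-th resulting chain on $V_i$ and vanish on $\ker R$.
5. Construct an LSS $\hat\Sigma_\ell$ whose only nonzero level is $\ell$, and whose response on mode sequences without equal neighbors is
$$\hat T_\ell(\mathbf q,\mathbf t)=\Pi_y\,\chi\,(S\tilde F)(\mathbf q,\mathbf s)\,\chi\,\Pi_u,\qquad s_i=t_i-\mu+\delta. \tag{5}$$
6. Return the parallel connection $\hat\Sigma=\hat\Sigma_0+\dots+\hat\Sigma_k$.

**Proposition 4.1.** *Step 5 can be carried out so that $\hat\Sigma$ has order at most $2(k+1)(k+2)J^2r$. The system $\hat\Sigma$ is then exponentially stable, uniformly over all switching signals, with or without dwell time.*

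**Proof of Proposition 4.1.** The chain $\tilde F$ has width $2Jr$. If its factors are $G_i$, then $h_{i,q}=\sum_j\psi_jG_i(q,j,\cdot)$ is a kernel of order at most $4J^2r$. By the definition of $\Pi_y$ and $\Pi_u$, there are matrices $Y,Z$ such that
$$\hat T_\ell(\mathbf q,\mathbf t)=\hat O\,Z\,h_{d,q_d}(s_d)\cdots h_{1,q_1}(s_1)\,Y\hat R .$$
Write $h_{i,q}(t-\mu+\delta)=c_{i,q}e^{\hat A_{i,q}t}b_{i,q}$. Let $c_{0,q}$ be the $q$-th block column of $Y$, and let $b_{\ell,q}$ be the $q$-th block row of $Z$.

In mode $q$, the state of $\hat\Sigma_\ell$ has parts $x_0,\dots,x_\ell$. The part $x_0$ follows the realization of $\hat R_q$ and receives the input. The part $x_\ell$ follows the realization of $\hat O_q$ and produces the output. The others satisfy $\dot x_i=\hat A_{i,q}x_i$. At a switch from $q$ to $q'$, set
$$x_0^+=0,\qquad x_{i+1}^+=b_{i+1,q'}\,c_{i,q}\,x_i\quad(0\le i\le d).$$
An input reaches the output after exactly $\ell$ switches, with response (5).

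Each part has dimension at most $4J^2r$. Summing $4J^2r(\ell+1)$ over $0\le\ell\le k$ gives the order. All modes are Hurwitz, and for $u=0$ the state vanishes after $k+1$ switches. This proves the stability claim. ∎

**Remark 4.1.** Every inner product in the procedure is computed by Lyapunov equations, as in Section 3.2. The other operations are matrix exponentials, Hankel norm approximations, symmetric eigenvalue decompositions and elementary linear algebra. Their number and sizes are polynomial in $N$, $J$, $r$ and the numbers of inputs and outputs. We count these operations in exact arithmetic and make no rounding error analysis.

The matrices $b_{i,q}$ contain the factor $e^{\hat A_{i,q}(\delta-\mu)}$, which can be very large. A simulation does not need to form it, since the intermediate states are used only at switching times.

### 4.2 Error bound

**Theorem 4.1.** *Let $\Sigma$ be an LSS with Hurwitz modes, let $\mu>0$ and $\varepsilon\in(0,1)$, and let $k,r\ge1$ be integers. With $J$ as in (1), the model $\hat\Sigma$ of Procedure 4.1 satisfies*
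$$\|\Sigma-\hat\Sigma\|_{\mu,k}\le\sum_{\ell=0}^k\gamma_\ell(\Sigma-\hat\Sigma)\le8DJ^{3/2}\big(J\sqrt{3Dr}\big)^{k-1}E_r(\mu,k)+\varepsilon .$$

**Proof of Theorem 4.1.** The first inequality is Lemma 2.1. Let $\Sigma^\circ$ be any LSS of order at most $r$, and put $\Delta=\|\Sigma-\Sigma^\circ\|_{\mu,k}$. By Lemma 2.1, $\gamma_\ell(\Sigma-\Sigma^\circ)\le\Delta$ for $\ell\le k$. Lemmas 3.1 and 3.4 give
$$\gamma_0(\Sigma-\hat\Sigma)\le J\Delta+\varepsilon/(k+1). \tag{6}$$

Fix $1\le\ell\le k$. Let $F$ and $F^\circ$ be the damped responses of level $\ell$ of $\Sigma$ and $\Sigma^\circ$. An operator with $D\times D$ blocks of norm at most $\Delta$ has norm at most $D\Delta$. Also $\int_0^\infty4a^2se^{-2as}ds=1$. Together with (4), this gives
$$\Big(\int\|F-F^\circ\|^2d\nu^d\Big)^{1/2}\le\eta:=D(DJ)^{d/2}\Delta,\qquad \sup\|S(F-F^\circ)\|\le D\Delta\le\eta. \tag{7}$$

*Steps 2 and 3.* Let $f=O_q(\mathcal P_q^{(\ell)})^{1/2}$, and let $\Pi^\circ$ be the orthogonal projection onto the range of $O_q^\circ$. For $v$ in block $q$ we have $F^{\circ*}(I-\Pi^\circ)v=0$. So (3) and (7) give $\|(I-\Pi^\circ)f\|\le\eta$ in operator norm.

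The map $\Pi^\circ f|_U$ is a kernel of the form $C_q^\circ e^{A_q^\circ t}B$, and thus has order at most $r$. Its $L_2$ distance from $f|_U$ is at most $\eta\sqrt{\dim U}$. By Lemma 3.4, the rule in Step 2 satisfies the hypothesis of Lemma 3.6 with the constant $J\eta$.

The range of each $L_{U_i}$ lies in the range of $\hat O_q$. Hence $(I-\Pi_y)\chi f$ has norm at most $\sqrt2J\eta$ on each $V_i$. There are at most $J$ of these orthogonal subspaces, so its norm is at most $\sqrt2J^{3/2}\eta$. Step 3 is the transposed argument. By (3), for unit vectors $u,v$ that are each supported in one block,
$$\|F^*\chi(I-\Pi_y)v\|_\nu\le\sqrt2J^{3/2}\eta,\qquad \|F\chi(I-\Pi_u)u\|_\nu\le\sqrt2J^{3/2}\eta. \tag{8}$$

*Step 4.* Compose $F^\circ|_U$ with the orthogonal projection onto the range of $O$. The result is a chain of width $r$ within $\eta\sqrt{\dim U}$ of $F|_U$. Lemmas 3.5 and 3.6 give
$$\|(F-\tilde F)u\|_\nu\le\sqrt{8d}\,\eta\,\|u\|\qquad(u\in V_i). \tag{9}$$

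*Passage to the worst case.* Put $\lambda=(3rJ)^{d/2}$. Let $\|u\|,\|v\|\le1$, and let $g$ be a scalar chain of width $2r$. Split
$$\langle v,Fu\rangle-g=\langle v,(F-F^\circ)u\rangle+\big(\langle v,F^\circ u\rangle-g\big).$$
After applying $S$, the first term is at most $\eta$ by (7). The second term is a chain of width $3r$, with $\nu$-norm at most $\eta+\|\langle v,Fu\rangle-g\|_\nu$. Lemma 3.2 therefore yields
$$\sup\big|S(\langle v,Fu\rangle-g)\big|\le\lambda\big(2\eta+\|\langle v,Fu\rangle-g\|_\nu\big). \tag{10}$$

Now write
$$\chi F\chi-\Pi_y\chi\tilde F\chi\Pi_u=(I-\Pi_y)\chi F\chi+\Pi_y\chi F\chi(I-\Pi_u)+\Pi_y\chi(F-\tilde F)\chi\Pi_u .$$
Apply $S$, and test against unit vectors $u,v$ that are each supported in one block. By (8) and by (10) with $g=0$, each of the first two terms contributes at most $\lambda\eta(2+\sqrt2J^{3/2})$.

For the third term, decompose $\chi\Pi_uu=u_0+\sum_{i\ge1}u_i$ with $u_0\in\ker R$ and $u_i\in V_i$. Both $F$ and $\tilde F$ annihilate $u_0$. The function $g=\langle\chi\Pi_yv,\tilde Fu_i\rangle$ is a chain of width $2r$. Use (9) and (10) for each nonzero $u_i$, after normalization. Since $\sum_{i\ge1}\|u_i\|\le\sqrt J$, the third term contributes at most $\sqrt J\lambda\eta(2+\sqrt{8d})$.

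Because $d\le J$ and $J\ge3$, the three contributions add up to at most $6J^{3/2}\lambda\eta$. Put $\Lambda=J\sqrt{3Dr}$, so that $\lambda\eta=D\Lambda^d\Delta$. By (5) and Lemma 3.1,
$$\gamma_\ell(\Sigma-\hat\Sigma)\le6DJ^{3/2}\Lambda^{\ell-1}\Delta+\varepsilon/(k+1).$$
Since $\Lambda\ge7$, we have $\sum_{\ell=1}^k\Lambda^{\ell-1}\le\frac76\Lambda^{k-1}$. Add (6) and take the infimum over $\Sigma^\circ$. ∎

### 4.3 Arbitrarily many switches

The reduced model has no levels above $k$, and $E_r(\mu,k)\le E_r(\mu,\infty)$. Lemma 2.1 and Theorem 4.1 thus give
$$\|\Sigma-\hat\Sigma\|_{\mu,\infty}\le8DJ^{3/2}\big(J\sqrt{3Dr}\big)^{k-1}E_r(\mu,\infty)+\varepsilon+\sum_{\ell>k}\gamma_\ell(\Sigma). \tag{11}$$
We first treat slow switching, the regime considered in [9] and, for gain computation, in [12].

**Corollary 4.1.** *If $\alpha\mu\ge\ln(2\beta^7/\varepsilon)$, then Procedure 4.1 with $k=1$ returns a model of order at most $12J^2r$ with*
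$$\|\Sigma-\hat\Sigma\|_{\mu,\infty}\le8DJ^{3/2}E_r(\mu,\infty)+2\varepsilon .$$

**Proof of Corollary 4.1.** We have $\gamma_\ell(\Sigma)\le\beta^5(\beta^2e^{-\alpha\mu})^{\ell-1}$ for $\ell\ge1$. So the last sum in (11) is at most $\varepsilon$. ∎

For a general dwell time, suppose that
$$\gamma_\ell(\Sigma)\le\Gamma\rho^\ell\quad\text{for all }\ell\ge0,\qquad \Gamma\ge1,\quad0<\rho<1. \tag{12}$$
This holds whenever $\Sigma$ is uniformly exponentially stable with dwell time $\mu$. Indeed, if the decay rate is $M$, the transition matrix over $d$ complete intervals is $O(e^{-M\mu d})$, so one may take $\rho=e^{-M\mu}$. No quadratic Lyapunov function is required.

**Theorem 4.2.** *Assume (12) and $E_r(\mu,\infty)\le\varepsilon$, where $0<\varepsilon<1$. Let $\bar J$ be the value of $J$ in (1) for $\bar k=\lceil\ln(\Gamma/\varepsilon)/\ln(1/\rho)\rceil$, and put*
$$\theta=\frac{\ln(1/\rho)}{\ln(1/\rho)+\ln(\bar J\sqrt{3Dr})}.$$
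*Then Procedure 4.1, with an explicit $k\le\bar k$, returns a model of order at most $2(\bar k+1)(\bar k+2)\bar J^2r$ with*
$$\|\Sigma-\hat\Sigma\|_{\mu,\infty}\le\Big(8D\bar J^{3/2}+\frac1{1-\rho}\Big)\Gamma^{1-\theta}\varepsilon^\theta .$$

**Proof of Theorem 4.2.** Put $\bar\Lambda=\bar J\sqrt{3Dr}$, $x=\ln(\Gamma/\varepsilon)/\ln(\bar\Lambda/\rho)$ and $k=\lceil x\rceil$. Then $1\le k\le\bar k$, and hence $J\le\bar J$. We have
$$\bar\Lambda^x\varepsilon=\Gamma\rho^x=\Gamma^{1-\theta}\varepsilon^\theta .$$
Each of $\bar\Lambda^{k-1}\varepsilon$, $\varepsilon$ and $\Gamma\rho^k$ is at most this number. The last sum in (11) is at most $\Gamma\rho^{k+1}/(1-\rho)$, and the claim follows. ∎

### 4.4 Optimality of the exponents

We now show that the loss of $\sqrt r$ per switch belongs to the problem itself. We call a task *NP-hard* if satisfiability can be decided in randomized polynomial time, with one-sided error, given a subroutine for the task. A polynomial-time algorithm for such a task would imply NP = RP. Data are rational and written in binary. Our reduction reads only the output matrices of the model that the subroutine returns.

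We use two published results.

- **Håstad [11].** For every $\delta_0>0$ there is a polynomial-time map from Boolean formulas to systems of linear equations modulo 2, with three variables per equation, with the following property. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\delta_0$ of the equations. Otherwise every assignment satisfies a fraction at most $\frac12+\delta_0$.
- **Valiant and Vazirani [22].** There is a randomized polynomial-time map on formulas that preserves unsatisfiability. It sends a satisfiable formula to one with exactly one satisfying assignment with at least inverse polynomial probability.

**Lemma 4.1.** *Fix a rational $\tau\in(0,\frac14)$. Let a formula be given, and let $m$ be at least a suitable fixed polynomial of its length. Put $h=\lceil\tau^{-1}\log_2m\rceil$ and $n=m^24^h$. In randomized time polynomial in $m$ one can construct*
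$$\phi(t)=\frac1n\sum_{i=1}^nb_i\cos(\xi_it),\qquad b_i\in\{\pm1\},\quad\xi_i\in\mathbb Z,\quad|\xi_i|\le2^{O(m)},$$
*such that the following holds with probability at least $1-e^{-m}$. If the formula is satisfiable, then $\max|\phi|\ge n^{-\tau}$. If it is not, then $\max|\phi|\le n^{-1/2+\tau}$.*

**Proof of Lemma 4.1.** Choose $\delta_0\le\frac14$ and an even integer $W$ with $1-2\delta_0-3\pi/(W-1)\ge2^{-\tau}$. Apply Håstad's map. By the choice of $m$, the resulting system has at most $m$ variables.

To an equation $x_a+x_b+x_c=e$ associate the monomial $(-1)^ey_ay_by_c$, and let $P$ be the average of these monomials. At $y_i=(-1)^{x_i}$, the value of $P$ is the satisfied fraction minus the violated fraction. Put
$$p(t)=P(\cos Wt,\cos W^2t,\dots,\cos W^mt).$$

The polynomial $P$ is odd and affine in each variable. So the maximum of $|P|$ on $[-1,1]^m$ equals the maximum of $P$ on the vertices. In the unsatisfiable case this gives $|p|\le2\delta_0\le\frac12$.

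In the satisfiable case, take a good assignment $x$ and put $t=\pi\sum_jx_jW^{-j}$. Since $W$ is even, $W^it$ is within $\pi/(W-1)$ of $\pi x_i$ modulo $2\pi$. Hence $p(t)\ge2^{-\tau}$.

Choose an equation and three signs uniformly at random. Then $p(t)$ is the expectation of $(-1)^e\exp(i(\pm W^a\pm W^b\pm W^c)t)$. Multiplying $h$ independent copies and taking real parts gives
$$p(t)^h=\mathbb E[\,b\cos\xi t\,]$$
for a random sign $b$ and a random integer $\xi$ with $|\xi|\le3hW^m$. Let $\phi$ be the average of $n$ independent samples.

By Hoeffding's inequality, at a fixed $t$ the event $|\phi(t)-p(t)^h|>2^{-h-1}$ has probability at most $2e^{-m^2/8}$. The difference $\phi-p^h$ is $2\pi$-periodic and $6hW^m$-Lipschitz. A union bound over a grid of $2^{O(m)}$ points shows that, for large $m$, we have $\max|\phi-p^h|\le2^{-h}$ with probability at least $1-e^{-m}$.

Finally, $2\le m\le2^{\tau h}\le n^{\tau/2}$. In the satisfiable case, $\max|\phi|\ge2^{-\tau h}-2^{-h}\ge\frac12n^{-\tau/2}\ge n^{-\tau}$. In the other case, $\max|\phi|\le2^{1-h}=2mn^{-1/2}\le n^{-1/2+\tau}$. ∎

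**Theorem 4.3.** *Fix $\mu>0$, $\kappa>0$ and an integer $c\ge1$. Consider instances $(\Sigma,r,\varepsilon)$ in which $\Sigma$ has two modes and any number of inputs and outputs, and $E_r(\mu,\infty)\le\varepsilon$ is promised. Both of the following tasks are NP-hard.*

*(a) For a fixed $k\ge2$, find an LSS $\hat\Sigma$ of order at most $r^c$ with*
$$\|\Sigma-\hat\Sigma\|_{\mu,k}\le r^{(k-1)/2-\kappa}\,\varepsilon .$$

*(b) For fixed rationals $0<\theta_0<\theta'<1$, define $\rho$ by $\theta_0=\frac{\ln(1/\rho)}{\ln(1/\rho)+\ln\sqrt r}$. Given also a number $\Gamma$ for which (12) holds, find an LSS $\hat\Sigma$ of order at most $r^c$ with*
$$\|\Sigma-\hat\Sigma\|_{\mu,\infty}\le r^c\,\Gamma^{1-\theta'}\varepsilon^{\theta'} .$$

*The tasks remain NP-hard on instances with $J\le r^\kappa$ and $\bar J\le r^\kappa$, respectively.*

Since $\kappa$ is arbitrary, the last sentence shows that the exponents in Theorems 4.1 and 4.2 cannot be improved by allowing further powers of $J$.

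**Proof of Theorem 4.3.** Fix $k\ge2$ and $\tau\in(0,\frac14)$. Their values are specified at the end.

*One formula.* Let $\phi$ be given by Lemma 4.1. Write $e^{-t}\phi(t)=w^Te^{At}v$, where $A+I$ is skew-symmetric of size $2n$, with one rotation block for each frequency. Define a system $\Sigma_\phi$ with two identical modes. Its state consists of scalars $x_0,x_k$ and vectors $x_1,\dots,x_{k-1}\in\mathbb R^{2n}$, with
$$\dot x_0=-x_0+2u,\qquad \dot x_i=Ax_i\quad(1\le i<k),\qquad \dot x_k=-x_k,\qquad y=x_k .$$
At each switch,
$$x_0^+=0,\qquad x_1^+=vx_0,\qquad x_{i+1}^+=vw^Tx_i\quad(1\le i\le k-2),\qquad x_k^+=w^Tx_{k-1}.$$
The order is $r=2+2(k-1)n$.

Only level $k$ is nonzero, and $\|2e^{-t}\|_{L_2}\|e^{-t}\|_{L_2}=1$. By Lemma 2.1, both $\|\Sigma_\phi\|_{\mu,k}$ and $\|\Sigma_\phi\|_{\mu,\infty}$ equal
$$g(\phi)=\Big(\sup_{t\ge\mu}e^{-t}|\phi(t)|\Big)^{k-1}.$$
By periodicity, the supremum lies between $e^{-\mu-2\pi}\max|\phi|$ and $\max|\phi|$.

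Let $\varepsilon$ be the largest power of two not exceeding $r^{-(1/2-2\tau)(k-1)}$. Since $n\le r\le2kn$, for large $m$ Lemma 4.1 gives
$$g(\phi)\ge2r^{-2\tau(k-1)}\ \text{ if the formula is satisfiable},\qquad g(\phi)\le\varepsilon\ \text{ otherwise}. \tag{13}$$

*Many formulas.* Take $M=4r^c$ formulas, at most one of which is satisfiable, and use the same $m$ for all. Let $\Sigma$ be the direct sum of $\Sigma_{\phi_1},\dots,\Sigma_{\phi_M}$, with $M$ separate inputs and outputs. Keep only the block of the satisfiable formula, or any one block if there is none. This gives a model of order $r$ with error at most $\varepsilon$, so the promise holds.

Suppose that $\hat\Sigma$ has order at most $r^c$ and
$$\|\Sigma-\hat\Sigma\|_{\mu,k}\le r^{-2\tau(k-1)}. \tag{14}$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the sum of the ranges of $\hat C_1$ and $\hat C_2$. Its trace is at most $M/2$, so we can find an index $i$ with $\Pi_{ii}\le\frac12$.

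Drive only the $i$-th input. The output of $\Sigma$ then lies on the $i$-th coordinate axis, while the output of $\hat\Sigma$ lies in the range of $\Pi$. Hence $\|\Sigma-\hat\Sigma\|_{\mu,k}\ge g(\phi_i)/\sqrt2$. By (13) and (14), the $i$-th formula is unsatisfiable. A subroutine that achieves (14) therefore identifies an unsatisfiable formula among the $M$ given ones.

*Deciding satisfiability.* Suppose that a formula has exactly one satisfying assignment. Keep a list of distinct assignments to its first few variables, starting from the empty assignment. In each round, extend every entry by both values of the next variable. While the list has at least $M$ entries, apply the test above to $M$ of the restricted formulas and delete the entry it identifies.

At most one restricted formula is satisfiable at any time, and its entry is never deleted. Only polynomially many functions $\phi$ are sampled, so with high probability all of them satisfy (13). At the end, check the remaining assignments directly, and accept only if one satisfies the formula.

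On an arbitrary formula, run the same algorithm and reject if a call returns no model of the required order. An unsatisfiable formula is never accepted. Together with the map of Valiant and Vazirani and repetition, this decides satisfiability with one-sided error.

*Choice of parameters.* It remains to show that each task implies (14). In (a), choose $\tau$ with $4\tau(k-1)\le\kappa$. Then
$$r^{(k-1)/2-\kappa}\varepsilon\le r^{2\tau(k-1)-\kappa}\le r^{-2\tau(k-1)}.$$

In (b), choose $\tau\le\min\{\kappa,(\theta'-\theta_0)/10\}$, and then choose $k$ with $\tau(k-1)\ge c+1$. We have $\rho=r^{-\theta_0/(2-2\theta_0)}$. Let $\Gamma$ be a power of two between $\rho^{-k}$ and $2\rho^{-k}$. Then (12) holds, because $\gamma_k(\Sigma)\le1$ and all other levels vanish. Moreover,
$$\Gamma^{1-\theta'}\le2r^{k\theta_0/2}\le r^{1+(k-1)\theta_0/2}.$$
Consequently
$$r^c\Gamma^{1-\theta'}\varepsilon^{\theta'}\le r^{\,c+1-(k-1)((\theta'-\theta_0)/2-2\tau)}\le r^{\,c+1-3\tau(k-1)}\le r^{-2\tau(k-1)}.$$

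For these instances we may take $\alpha=1$ and $\omega=2^{O(m)}$. The numbers $\beta$, $N$ and $1/\varepsilon$ are polynomial in $m$, and $\bar k$ is bounded. So $J$ and $\bar J$ are $O(m)$. Since $m\le r^{\tau/2}$, they are at most $r^\kappa$ for large $m$. ∎

**Remark 4.2.** The hard systems oscillate at frequencies of size $2^{O(m)}$. Theorem 4.3 does not exclude a better factor for systems with real spectrum, or for algorithms whose cost may grow polynomially with $\omega/\alpha$.

## 5 An example with two modes

The following example shows why we replaced Lebesgue measure on the durations by a measure that covers all time scales. For $a\ge2$, let
$$A_1=A_2=-\tfrac a2I_2,\qquad K_{1,2}=K_{2,1}=I_2,$$
$$B_1=C_2=\sqrt a\,I_2,\qquad B_2=C_1=\sqrt a\,\mathrm{diag}(1,0).$$
The Gramians of [9] solve $A_qP_q+P_qA_q^T+K_{p,q}P_pK_{p,q}^T+B_qB_q^T=0$, where $p\ne q$, and the dual equations. Here they are
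$$P_1=Q_2=\mathrm{diag}\Big(\frac a{a-1},\frac{a^2}{a^2-1}\Big),\qquad P_2=Q_1=\mathrm{diag}\Big(\frac a{a-1},\frac{a}{a^2-1}\Big).$$
They are positive definite and the coupling matrices are invertible, so the assumptions made for the error bound in [9] hold.

Balanced truncation to order one removes the second coordinate. In both modes the discarded singular value is $a^{3/2}/(a^2-1)$. Theorem 4.1 of the arXiv version of [9] states that, for sufficiently large dwell time, the error is at most twice this number. That bound tends to zero as $a\to\infty$.

However, the error system is the second channel, and its level one response from mode 1 to mode 2 has norm $\|\sqrt a\,e^{-at/2}\|_{L_2}^2=1$. By Lemma 2.1, the error is at least $1$ for every dwell time. The transient after the switch lasts for a time of order $1/a$. Lebesgue measure gives it little weight, although it carries the whole gain.

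## 6 Conclusion

For switched systems with Hurwitz modes and at most $k$ switches, we have shown that Gramians obtained from Lyapunov equations lead to stable reduced models within the factor $r^{(k-1)/2}$ of the optimal worst-case error. This holds up to powers of $D$ and $J$, an additive tolerance, and an increase of the order by the factor $O(k^2J^2)$. Exponential stability allows arbitrarily many switches. Unless NP = RP, neither matrix inequalities nor any other polynomial-time technique can improve the exponents.

The results concern what is computable in principle. We have not optimized the powers of $J$ or tested the procedure numerically. A finite precision analysis, and a guarantee of the same kind at order exactly $r$, are left open.
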